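# PRIVATE CORRELATION-ROBUST AUCTION DESIGN VIA A DIMENSION-FREE REVENUE SHIFT THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to learn a revenue-maximizing auction when each of $k$ bidders' value distributions can be sampled but nothing is known about their correlation. An auction is judged by its revenue under the worst joint distribution with these marginals. Under independence, the number of samples needed per bidder is linear in $k$. We show that learning the optimal *correlation-robust* single-item auction to additive error $\alpha$ takes only $\Theta(\alpha^{-2}\log k)$ samples. *Pure* differential privacy adds a term that does not depend on $k$, and the learner runs in linear time for fixed accuracy.

The results rest on a revenue shift theorem in which only the largest error among the marginals appears, in place of their sum. The logarithmic dependence extends to *unbounded* strongly regular marginals and to every *matroid* environment. It fails for regular marginals, where every constant-factor approximation requires $2^{\Omega(k)}$ samples.

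## 1 INTRODUCTION

A seller who fits an auction to past bids usually assumes that the bidders' values are independent. If the bidders were observed in different auctions, the data cannot test this assumption, because they describe only the marginal distributions. Correlation-robust design (Carroll, 2017; Bei et al., 2019; He and Li, 2022) drops independence but takes the marginals as known exactly. Yang et al. (2025), who learn Myerson's auction with pure differential privacy (DP), ask for a correlation-robust auction that is built from samples and protects them. We answer this question and determine how many samples are needed.

**Correlation Robustness.** A *coupling* of $\mathbf D=(D_1,\dots,D_k)$ is a joint distribution with these marginals. The *guarantee* $\mathrm{Rob}(x,\mathbf D)$ of an auction $x$ is the infimum of its expected revenue over all couplings. The benchmark is $\mathrm{OPT}(\mathbf D)=\sup_x\mathrm{Rob}(x,\mathbf D)$, over all randomized, dominant-strategy truthful, ex post individually rational auctions.

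**Pure Differential Privacy.** We allow neighboring inputs to differ in one sample of *every* bidder. An entire bid profile is therefore protected.

**Notations.** The *tail* of $D_i$ is $q_i(u)=\Pr[v_i\ge u]$, and $\widehat q_i$ is its empirical version. The Kolmogorov–Smirnov distance $d_{ks}$ is the largest difference of tails. We write $\vee$ and $\wedge$ for coordinatewise maximum and minimum, and $\mathbf 1$ for the all-ones vector. Throughout, $k\ge2$, $\alpha,\delta\in(0,1/4]$ and $\epsilon\in(0,1]$. The notation $\widetilde O$ hides powers of $\log(1/(\alpha\delta))$ and never a function of $k$.

### 1.1 RESULTS

**Problem 1.1** (Robust Auction with $\epsilon$-DP). Given $n$ i.i.d. samples from each $D_i$, output with $\epsilon$-DP an auction $x$ whose *loss* $\mathrm{OPT}(\mathbf D)-\mathrm{Rob}(x,\mathbf D)$ is small with probability $1-\delta$.

Our upper bounds allow any dependence between the samples of different bidders. Our lower bounds hold when all samples are independent.

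**Insight.** For a fixed auction, errors in the marginals can add up. Consider the auction that sells at price 1 only when all $k$ bids reach 1. It is optimal if every value is surely 1. It guarantees nothing once each value is 0 with probability $1/k$. Uniform convergence over auctions therefore cannot give a logarithmic bound. We prove that *some* optimal auction is always stable, and that one linear constraint finds it.

**Theorem 1.2** (Dimension-Free Revenue Shift). *For a single item and marginals on $[0,h]$,*
$$|\mathrm{OPT}(\mathbf D)-\mathrm{OPT}(\mathbf D')|\le 2h\max_{i\in[k]}d_{ks}(D_i,D_i').$$

The same argument implies that $O(1/\alpha)$ bidders carry all but $\alpha h$ of the optimal guarantee. Random hashing lets a private learner use these bidders without identifying them. Theorems 3.3 and 3.4 give the full form of the following result.

**Theorem 1.3** (Sample Complexity, Bounded). *For a single item, values in $[0,1]$, small $\alpha$ and constant $\delta$, the sample complexity of loss $\alpha$ is $\Theta(\alpha^{-2}\log k)$. An additional $\widetilde O(\alpha^{-2}\epsilon^{-1}\min\{\log k,1/\alpha\})$ samples suffice for $\epsilon$-DP. If $k\ge1/\alpha$, every $\epsilon$-DP learner needs $\Omega(\alpha^{-2}\epsilon^{-1})$ samples.*

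For unbounded values, two standard assumptions lead to very different answers (Theorems 4.1 and 4.2).

**Theorem 1.4** (Sample Complexity, Unbounded). *For $\eta$-strongly regular marginals, a $(1-\alpha)$-fraction of $\mathrm{OPT}$ can be learned with pure DP from a number of samples logarithmic in $k$. For regular marginals, any constant fraction requires $2^{\Omega(k)}$ samples, even without privacy.*

The logarithmic bound also holds well beyond a single item (Theorem 5.2).

**Theorem 1.5** (Sample Complexity, Matroids). *In every matroid environment of rank $d$ with values in $[0,1]$, loss $\alpha d$ is achievable with $\widetilde O(\alpha^{-2}\log k)$ samples.*

### 1.2 PRIOR WORK

**Correlation-Robust Design.** Carroll (2017) introduced the model for one buyer and several goods, and Gravin and Lu (2018) developed its linear programming duality. For a single item, Bei et al. (2019) show that sequential posted prices are a $4.78$-approximation. He and Li (2022) and Zhang (2022) treat identical marginals, and prove random reserve prices optimal under conditions on the marginal and, beyond two bidders, on the auction. These works take the marginals as given. Additive lower bounds on revenue, which we call certificates, come from this literature. Our contribution is to bound their size.

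**Learning and Privacy in Auctions.** For independent values in $[0,1]$, the sample complexity is $k/\alpha^2$ up to logarithms, and it is also nearly linear in $k$ for regular values (Guo et al., 2019). Yang et al. (2025), building on Guo et al. (2021), prove a revenue shift theorem with the *sum* of the KS distances. Their private learner uses about $k^2/\alpha^2+k^2/(\alpha\epsilon)$ samples. These results concern Myerson's revenue, a different and larger benchmark. We know of no earlier sample complexity bound for the optimal correlation-robust auction.

**Techniques.** The plan of combining a shift theorem with private estimates and truncation follows Yang et al. (2025). Keeping a bidder on standby is an idea from lookahead auctions (Ronen, 2001; Dobzinski et al., 2011; Dobzinski and Uziely, 2018). We also adapt the rounding of Shmoys and Tardos (1993), the sampling argument of Karger et al. (1995), the random hypothesis classes of Beimel et al. (2019), and the dominated estimates of Guo et al. (2019).

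### 1.3 CONTRIBUTIONS

**Structure.** We show that all bounded single-item instances have an optimal certificate whose size is independent of the number of bidders. An approximate version holds for matroids.

**Sample Complexity.** For a single item with bounded values, we determine the sample complexity up to constants without privacy and up to logarithms with pure privacy.

**Limits of Learning.** For regular marginals, even the constant factor of Bei et al. (2019) cannot be reached from subexponentially many samples.

## 2 PRELIMINARIES

Lemmas 2.2 and 2.6 are proved in Appendix A.

### 2.1 MECHANISM DESIGN BASICS

The sets of bidders who can be served together form a matroid with rank function $\mathrm{rk}$ and rank $d$. Their convex hull is $P=\{a\ge0: a(X)\le \mathrm{rk}(X)\text{ for all }X\}$ (Edmonds, 1970), where $a(X)=\sum_{i\in X}a_i$. Sections 3 and 4 concern a single item, so there $P=\{a\ge 0:\sum_i a_i\le1\}$.

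**Definition 2.1** (Auction). An auction is a measurable map $x:\mathbb R_+^k\to P$ with $x_i(v)$ nondecreasing in $v_i$. Its revenue is $r_x(v)=\sum_ip_i(v)$, where
$$p_i(v)=v_ix_i(v)-\int_0^{v_i}x_i(z,v_{-i})\,dz=\int_0^{x_i(v)}\inf\{z:x_i(z,v_{-i})\ge t\}\,dt. \tag{1}$$

Every truthful, ex post individually rational mechanism has such an allocation rule and charges at most (1) in expectation (Myerson, 1981). Mixtures of auctions are auctions. By the second form of (1), lowering a bidder's allocation curve while keeping the amount she receives cannot lower her payment. In particular, for nondecreasing maps with $g_i(u)\le u$,
$$r_{x\circ g}(v)\ge r_x(g(v)). \tag{2}$$

**Lemma 2.2** (Monotonicity and Rounding). *(a) If $q_i'\ge q_i$ for all $i$, then $\mathrm{OPT}(\mathbf D')\ge\mathrm{OPT}(\mathbf D)$. (b) Rounding all values down to multiples of $\beta$ lowers $\mathrm{OPT}$ by at most $d\beta$.*

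### 2.2 DIFFERENTIAL PRIVACY BASICS

**Definition 2.3** (Pure DP). Two inputs are neighbors if they differ in at most one sample of each bidder. An algorithm is $\epsilon$-DP if the probability of any set of outputs changes by a factor of at most $e^\epsilon$ between neighbors.

Privacy parameters add under composition and are preserved by post-processing. The *sensitivity* of a function is its largest change between neighbors.

**Lemma 2.4** (Private Primitives). *The following are $\epsilon$-DP.*

*(a) (Dwork et al., 2006.) Adding Laplace noise of scale $\Delta/\epsilon$ to each entry of a vector of $\ell_1$-sensitivity $\Delta$.*

*(b) (McSherry and Talwar, 2007.) Choosing $c$ with probability proportional to $w_c\exp(\epsilon\, \mathrm{score}(c)/2\Delta)$, for positive summable weights and bounded scores of sensitivity $\Delta$. With probability $1-\delta$, the chosen score is at least that of a given $c^*$ minus $\frac{2\Delta}{\epsilon}\ln\frac{\sum_cw_c}{\delta w_{c^*}}$.*

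*(c) (Dwork et al., 2010.) Releasing one bidder's empirical tail at $m$ levels by the binary tree mechanism. With probability $1-\delta$, all errors are $O(\log^2m\,\log(m/\delta)/(\epsilon n))$.*

We also use the DKW inequality, $\Pr[\sup_u|\widehat q_i(u)-q_i(u)|>\gamma]\le2e^{-2n\gamma^2}$ (Massart, 1990).

### 2.3 CERTIFICATES

A *grid* is a finite set $G\subset\mathbb R_+$ containing 0. Grids for values in $[0,1]$ have maximum 1. A *$G$-auction* first rounds all bids down to $G$. The $G$-auctions form a polytope on which each $r_x(v)$ is linear. By (2), they suffice for values in $G$.

**Definition 2.5** (Certificate). A certificate is a function
$$\Lambda(v)=\lambda_0+\sum_i\lambda_i(v_i),\qquad \lambda_i(v_i)=\sum_{u\in G,\ 0<u\le v_i}\mu_i(u),\qquad\mu_i(u)\ge0,$$
such that some $G$-auction satisfies $r_x\ge\Lambda$ on $G^k$, and hence everywhere. Its *value* and *weight* are
$$\Lambda[q]=\lambda_0+\sum_{i,u}\mu_i(u)q_i(u),\qquad \|\Lambda\|=\sum_{i,u}\mu_i(u).$$

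The auction $x$ then guarantees $\Lambda[q]$ for any marginals with tails $q$. The constant $\lambda_0$ may be very negative, so bounded revenue does not imply bounded weight.

**Lemma 2.6** (Duality). *For marginals on $G$, $\mathrm{OPT}(\mathbf D)=\max_\Lambda\Lambda[q]$.*

## 3 PRIVATE ROBUST AUCTION FOR BOUNDED DISTRIBUTIONS

In this section values lie in $[0,1]$. Releasing all $k$ marginals privately would divide the privacy budget by $k$. We avoid this by merging bidders into a few groups.

### 3.1 THE ALGORITHM

Let $m=\lceil14/\alpha\rceil$ and $G=\{0,1/m,\dots,1\}$. A *market* is a list $c=(B_1,\dots,B_m)$ of disjoint groups of bidders. For positive $u\in G$ put
$$Q^c_\ell(u)=\max_{i\in B_\ell}q_i(u),$$
with 0 for an empty group. Define $\widehat Q^c$ likewise from the samples. For any real $m\times m$ array $Q$, let
$$V(Q)=\max\{\Lambda[Q]:\Lambda\text{ is a certificate for }m\text{ bidders on }G,\ \|\Lambda\|\le2\}.$$
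This is a linear program of size $m^{O(m)}$, and $V$ is 2-Lipschitz in the maximum norm.

To *run an auction on $c$*, let each group submit its highest bid and pass its allocation to that member, breaking ties by index. Her allocation curve is the group's curve with an initial part set to zero, so she pays at least the group's payment. Under every coupling, the group bids have tails at least $Q^c$. An auction with certificate $\Lambda$ therefore guarantees $\Lambda[Q^c]$.

> **Algorithm 1** DP Robust Auction, Bounded Distribution
>
> **Input:** $n$ samples per bidder, parameters $\alpha,\epsilon,\delta$.
>
> 1. Draw $\lceil\log_2(4/\delta)\rceil$ independent uniform maps $[k]\to[m^2]$. Let $\mathcal C$ contain every market formed by $m$ cells of one map.
> 2. Choose $c\in\mathcal C$ with probability proportional to $\exp(\epsilon nV(\widehat Q^c)/8)$.
> 3. Obtain $\widetilde Q$ by adding Laplace noise of scale $2m^2/(\epsilon n)$ to each entry of $\widehat Q^c$.
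> 4. Solve the program $V(\widetilde Q)$ and output its auction, run on $c$.

### 3.2 REVENUE OPTIMALITY AND RUNNING TIME

Our main structural result says that the constraint $\|\Lambda\|\le2$ costs nothing.

**Theorem 3.1** (Light Certificate). *All marginals on a grid in $[0,1]$ have an optimal certificate of weight at most 2.*

*Proof Sketch.* Raise a common level $u$, and replace each bid below $u$ by a fictitious bid $u$. This increases $\Lambda$. Sales to fictitious bidders must be passed to a real bidder at price $u$, which forfeits her own contribution above $u$. If the weight exceeds 2, there is a bidder $j$ with the following property: whenever she bids 0, either $\Lambda$ is negative or the increase exceeds the forfeit at some level. Weight can then be removed from $j$ at no cost. The full proof is in Appendix B.1. ∎

*Proof of Theorem 1.2.* Scale so that $h=1$. Round $\mathbf D$ down to multiples of $1/N$, which preserves its tails at grid points, and take $\Lambda$ from Theorem 3.1. If all KS distances are at most $\gamma$, then
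$$\mathrm{OPT}(\mathbf D')\ge\Lambda[q']\ge\Lambda[q]-2\gamma\ge\mathrm{OPT}(\mathbf D)-1/N-2\gamma.$$
Let $N\to\infty$ and use symmetry. ∎

A light certificate can be rounded onto few bidders, as shown in Appendix B.2.

**Theorem 3.2** (Few Bidders Suffice). *For marginals on a grid in $[0,1]$ and any integer $m\ge1$, some set $S$ of at most $m$ bidders has $\mathrm{OPT}(\mathbf D_S)\ge\mathrm{OPT}(\mathbf D)-4/m$.*

**Theorem 3.3** (Revenue Guarantee, Bounded). *Algorithm 1 is $\epsilon$-DP. It has loss at most $\alpha$ with probability $1-\delta$ for*
$$n=O\!\left(\frac{\log(k/\delta)}{\alpha^2}+\frac{\log(1/(\alpha\delta))}{\alpha^3\epsilon}\right).$$
*With unit-cost arithmetic and sampling, it runs in time $O(kn)+(1/\alpha)^{O(1/\alpha)}\mathrm{polylog}(n/\delta)$. Without privacy, the first term of $n$ suffices. A slower $\epsilon$-DP variant needs $n=\widetilde O(\alpha^{-2}\epsilon^{-1}\log k)$.*

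*Proof.* **Privacy.** Each entry of $\widehat Q^c$ has sensitivity $1/n$, however large the group. The score thus has sensitivity $2/n$, and Steps 2 and 3 are each $\epsilon/2$-DP.

**Revenue.** Take $S$ from Theorem 3.2 for the marginals rounded down to $G$. Each of the following events has probability at least $1-\delta/4$.

- Some map is injective on $S$, since each is with probability at least $1/2$. By Lemma 2.2 and Theorem 3.1, some $c^*\in\mathcal C$ then has $V(Q^{c^*})\ge\mathrm{OPT}(\mathbf D)-5/m$.
- All empirical tails are within $1/m$ of the true tails, by DKW. The same then holds for every $\widehat Q^c$.
- Step 2 chooses a score within $1/m$ of the best, since $|\mathcal C|\le m^{2m}\lceil\log_2(4/\delta)\rceil$.
- All noise terms in Step 3 have magnitude at most $1/m$.

On these events, the output certificate satisfies
$$\Lambda[Q^c]\ge V(\widetilde Q)-\tfrac4m\ge V(\widehat Q^c)-\tfrac6m\ge V(\widehat Q^{c^*})-\tfrac7m\ge V(Q^{c^*})-\tfrac9m\ge\mathrm{OPT}(\mathbf D)-\tfrac{14}m.$$

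**Running Time.** The empirical tails and their maxima over cells take time $O(kn)$. It remains to solve $|\mathcal C|+1$ linear programs of size $m^{O(m)}$.

**Variants.** Without privacy, maximize the score and omit the noise. For the private variant, let $\mathcal C$ contain all markets whose groups have at most one member, so $|\mathcal C|\le(k+1)^m$. In Step 3, release each of the $m$ tails by Lemma 2.4(c) with budget $\epsilon/(2m)$. For $n=\widetilde O(m^2\epsilon^{-1}\log k)$, all errors are again at most $1/m$. ∎

### 3.3 LOWER BOUNDS

**Theorem 3.4** (Lower Bounds, Bounded). *Let $\alpha\le1/400$. A learner that has loss at most $\alpha$ with probability $3/4$ on every instance needs $n=\Omega(\alpha^{-2}\log k)$. If it is $\epsilon$-DP and $k\ge1/\alpha$, it also needs $n=\Omega(\alpha^{-2}\epsilon^{-1})$.*

*Proof Sketch.* In the first construction, the right price for one bidder depends on whether any rival is slightly stronger than the rest. In the second, a good auction must reveal $\Omega(1/\alpha)$ bits that are determined by an $O(\alpha)$ fraction of each bidder's samples. See Appendix C. ∎

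## 4 GENERALIZATION TO UNBOUNDED DISTRIBUTIONS

Let $\eta\in(0,1]$. A distribution with a positive density $f$ on an interval of $\mathbb R_+$ is *$\eta$-strongly regular* if $v-q(v)/f(v)-\eta v$ is nondecreasing there. A distribution is *regular* if posted-price revenue is a concave function of the sale probability.

Truncating the values turns out to cost an amount governed by the largest tail $\bar q=\max_iq_i$, and not by the sum of the tails. It is therefore enough to find the scale of $\bar q$ privately.

> **Algorithm 2** DP Robust Auction, Unbounded Distribution
>
> **Input:** $n$ samples per bidder, parameters $\alpha,\epsilon,\delta,\eta$.
>
> 1. Choose $j\in\mathbb Z$ by Lemma 2.4(b), with budget $\epsilon/2$, weights $1/(1+j^2)$, and score $\min\{\max_i\widehat q_i(2^{j-1})-\frac38,\ \frac38-\max_i\widehat q_i(2^j)\}$.
> 2. Set $a=2^j$ and $h=5a\,(160/(\alpha\eta))^{1/\eta}$.
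> 3. Truncate the samples at $h$. Run Algorithm 1 in units of $h$, with parameters $\alpha a/(16h)$, $\epsilon/2$ and $\delta/2$.

**Theorem 4.1** (Revenue Guarantee, Unbounded). *Algorithm 2 is $\epsilon$-DP. For $\eta$-strongly regular marginals, it guarantees $(1-\alpha)\mathrm{OPT}(\mathbf D)$ with probability $1-\delta$ for*
$$n=\Big(\frac1{\alpha\eta}\Big)^{O(1/\eta)}\Big(\log k+\frac{\log(1/\delta)}\epsilon\Big)+O\Big(\frac{\log(2+|\log\mathrm{OPT}(\mathbf D)|)}\epsilon\Big).$$

The last term is the cost of not knowing the unit in which values are measured. The proof is in Appendix D.1. Strong regularity cannot be relaxed to regularity.

**Theorem 4.2** (Exponential Lower Bound, Regular). *Fix $c\in(0,1)$. A learner that guarantees $c\cdot\mathrm{OPT}(\mathbf D)$ with probability $3/4$ for all regular marginals needs $n\ge2^{\Omega_c(k)}$ as $k\to\infty$.*

*Proof Sketch.* A seller who knows the marginals can give heavy-tailed bidders prices on different scales, so that their revenues add under every coupling. This requires knowing where each tail ends, and the samples almost never reach that far. See Appendix D.2. ∎

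## 5 GENERALIZATION TO MATROID ENVIRONMENTS

Matroids include multi-unit auctions and many matching markets. Here one standby bidder no longer replaces every fictitious winner. We recruit a nearly spanning set of them instead, in stages with falling prices. Values again lie in $[0,1]$.

**Theorem 5.1** (Revenue Shift, Matroids). *Let $\mathbf D,\mathbf D'$ be marginals on a grid and let $0<\sigma\le1/2$. If $\sqrt{1-q_i'(u)}\le\sqrt{1-q_i(u)}+\sigma$ for all $i$ and $u$, then*
$$\mathrm{OPT}(\mathbf D')\ge\mathrm{OPT}(\mathbf D)-O\big(d\,\sigma\log^{3/2}(1/\sigma)\big).$$

The proof is in Appendix E. Samples estimate these square roots at the usual rate, which gives the following.

**Theorem 5.2** (Revenue Guarantee, Matroids). *Loss $\alpha d$ is achievable with probability $1-\delta$ from $\widetilde O(\alpha^{-2}\log k)$ samples. With $\widetilde O(\alpha^{-2}\epsilon^{-1}\log k)$ samples, the learner can be $\epsilon$-DP with respect to changing one sample of one bidder.*

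*Proof.* Round values down to multiples of $1/\lceil2/\alpha\rceil$, which loses at most $\alpha d/2$. Take $\sigma=\Theta(\alpha/\log^{3/2}(1/\alpha))$ so that the loss in Theorem 5.1 is at most $\alpha d/2$. Write $F_i=1-q_i$.

The Chernoff bound and the inequality $\mathrm{KL}(s\|t)\ge(\sqrt s-\sqrt t)^2$ for Bernoulli distributions give
$$\Pr\Big[\big|\widehat F_i(u)^{1/2}-F_i(u)^{1/2}\big|\ge\sigma/4\Big]\le2e^{-n\sigma^2/16}.$$
For privacy, release each $\widehat F_i$ by Lemma 2.4(c) with budget $\epsilon$ and failure probability $\delta/(2k)$, and clip to $[0,1]$. One sample affects only one release. For the stated $n$, the added errors are at most $\sigma^2/16$.

In either case, with probability $1-\delta$ the estimates satisfy $|\widetilde F_i^{1/2}-F_i^{1/2}|\le\sigma/2$ on the whole grid. For positive grid points $u,u'$ define
$$F_i'(u)=1\wedge\min_{u'\ge u}\big(\widetilde F_i(u')^{1/2}+\sigma/2\big)^2 .$$
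Then $q'=1-F'$ are tails that satisfy $q'\le q$ and the hypothesis of Theorem 5.1. The auction of an optimal certificate for $q'$ guarantees $\Lambda[q]\ge\Lambda[q']=\mathrm{OPT}(\mathbf D')$. ∎

Unlike Algorithm 1, this learner solves a linear program of exponential size in $k$, and its privacy notion is weaker than Definition 2.3.

## 6 CONCLUSION

Replacing independence by robustness to correlation changes the statistics of auction design. For bounded or strongly regular values, the sample complexity is logarithmic in the number of bidders, and for a single item the extra cost of pure privacy is independent of that number. For regular values, the sample complexity is at least exponential. Two questions remain.

**The Exact Cost of Privacy.** Our bounds on the privacy term differ by a factor of $\min\{\log k,1/\alpha\}$ and by logarithms of $1/\alpha$.

**Efficient Learning for Matroids.** We do not know whether Theorem 5.2 can be achieved in polynomial time for fixed $\alpha$.

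## A MORE DETAILS FROM PRELIMINARIES

*Proof of Lemma 2.2.* (a) Let $C_i\ge C_i'$ be the CDFs, and let $C_i^{-1}(t)=\min\{u\ge0:C_i(u)\ge t\}$. For independent uniform $\xi_i\in[0,1]$, put
$$g_i(u)=C_i^{-1}\big((1-\xi_i)C_i'(u^-)+\xi_iC_i'(u)\big).$$
Each $g_i$ is nondecreasing and satisfies $g_i(u)\le u$. If $v$ is drawn from a coupling of $\mathbf D'$, then $g(v)$ follows a coupling of $\mathbf D$. By (2), the mixture of the auctions $x\circ g$ guarantees at least $\mathrm{Rob}(x,\mathbf D)$ on $\mathbf D'$.

(b) The rounded values plus $\beta$ dominate the original values. By (1), the auction $v\mapsto x(v+\beta\mathbf 1)$ has revenue at least $r_x(v+\beta\mathbf 1)-d\beta$. Now apply (a). ∎

*Proof of Lemma 2.6.* Every certificate has $\Lambda[q]\le\mathrm{OPT}(\mathbf D)$. Conversely, let $\Pi$ be the polytope of distributions $\pi$ on $G^k$ with $\pi(v_i\ge u)\ge q_i(u)$ for all $i$ and positive $u\in G$. By Lemma 2.2(a), each $\pi\in\Pi$ admits a $G$-auction with expected revenue at least $\mathrm{OPT}(\mathbf D)$. By the minimax theorem, one $G$-auction $x$ achieves this for all $\pi\in\Pi$. The dual of the linear program $\min_{\pi\in\Pi}\mathbb E_\pi r_x$ maximizes $\Lambda[q]$ subject to $\mu\ge0$ and $\Lambda\le r_x$. ∎

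The constructions in Appendices B and E share one device.

**Definition A.1** (Screening). A screening assigns to each $v\in G^k$ disjoint sets $A$ (*active*) and $T$ (*standby*) and a proxy profile $b\in G^k$, with $b_i=v_i$ on $A$ and $b_i\le v_i$ on $T$. When a bidder in $A\cup T$ raises her bid, $A$, $T$ and $(b_j)_{j\notin A}$ must not change.

Given a $G$-auction $x$, draw a feasible set $W$ with marginals $x(b)$, from a law that depends only on $b$. Serve $W\cap A$ together with a set $T'\subseteq T$ that maximizes $b(T')$ subject to feasibility. Ties are broken by a fixed rule.

**Lemma A.2** (Simulation). *This defines a $G$-auction with revenue at least*
$$r_x(b)-\mathbb E[b(W\setminus A)-b(T')].$$
*For a single item, the revenue is at least $r_x(b)$ if a standby bidder has the largest proxy outside $A$, or if all proxies outside $A$ are 0.*

*Proof.* Fix $i$ and $v_{-i}$. The bids at which $i\in A\cup T$ form an upper interval, on which $A$, $T$ and the proxies outside $A$ are constant. Below it she receives nothing.

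If she is active there, her curve is $x_i(\cdot,b_{-i})$ with an initial part set to zero. It is monotone, and she pays at least $p_i(b)$. If she is on standby, her allocation is constant on the interval, which lies in $[b_i,\infty)$. She therefore pays at least $b_i$ per unit.

Finally, in $x$ the bidders outside $A$ pay at most $\mathbb E\,b(W\setminus A)$. In the two single-item cases, $b(W\setminus A)\le b(T')$ always. ∎

## B REVENUE SHIFT THEOREM

### B.1 PROOF OF THEOREM 3.1

The certificates form a polyhedron, being a projection of the polyhedron of pairs $(x,\Lambda)$. Choose an optimal certificate of least weight $R$, with auction $x$, and suppose $R>2$. Put $\rho_i=\lambda_i(1)$, so that $R=\sum_i\rho_i$. For $v\in G^k$ and $u\in G$, let
$$\Gamma_v(u)=\sum_i\big(\lambda_i(u)-\lambda_i(v_i)\big)^+=\Lambda(v\vee u\mathbf 1)-\Lambda(v).$$
Call $(u,i)$ an *exit* for $v$ if $v_i\ge u$ and $\rho_i-\lambda_i(u)<\Gamma_v(u)$.

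**Finding the bidder.** Put $e_i(u)=(\lambda_i(u)-\rho_i/2)^+$ and $U(u)=\sum_ie_i(u)$.

*Claim. For each $u\in G$ there is a bidder $j$ with $\rho_j>0$ such that every exit-free $v$ with $v_j=0$ has $\Gamma_v(u)\ge U(u)$.*

We use induction on $u$. The claim is trivial when $U(u)=0$, which covers $u=0$. Otherwise let $u'$ be the preceding grid point, let $I=\{i:e_i(u)>0\}$, and let $j'\in I$ maximize $\rho_i$.

Suppose $v$ is exit-free and $\Gamma_v(u)\ge\rho_{j'}/2$. Each $i\in I$ has $\rho_i-\lambda_i(u)<\rho_i/2\le\Gamma_v(u)$, so $v_i\le u'$. Hence, from $u'$ to $u$,
$$\text{the term of each }i\in I\text{ in }\Gamma_v\text{ grows by }\mu_i(u)\ge e_i(u)-e_i(u'). \tag{3}$$

If $U(u')\ge\rho_{j'}/2$, keep the bidder $j$ chosen for $u'$. Then $\Gamma_v(u)\ge\Gamma_v(u')\ge U(u')$, so (3) applies and gives $\Gamma_v(u)\ge U(u)$.

If $U(u')<\rho_{j'}/2$, take $j=j'$. When $v_j=0$, her term in $\Gamma_v(u)$ is $\rho_j/2+e_j(u)$, so (3) applies again. It gives
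$$\Gamma_v(u)\ge\rho_j/2+e_j(u)+\sum_{i\in I\setminus\{j\}}\big(e_i(u)-e_i(u')\big)\ge U(u).$$
This proves the claim.

Fix the bidder $j$ given by the claim for $u=1$. Since $U(1)=R/2$ and $\Lambda(\mathbf 1)\le1$, every exit-free $v$ with $v_j=0$ satisfies
$$\Lambda(v)=\Lambda(\mathbf 1)-\Gamma_v(1)\le1-R/2<0. \tag{4}$$

**Removing weight.** Let $u_0$ be the least level with $\mu_j(u_0)>0$. We define a screening. If $v_j\ge u_0$, all bidders are active, and the revenue is at least $\Lambda(v)$. If $v_j<u_0$, reset $v_j$ to 0, which leaves $\Lambda(v)$ unchanged, and distinguish two cases.

- If there is no exit, let $A=T=\emptyset$ and $b=0$. The revenue is $0>\Lambda(v)$ by (4).
- Otherwise let $(u,i)$ be the lexicographically first exit. Put $T=\{i\}$ and $A=\{i'\ne i:v_{i'}\ge u\}$, and set all proxies outside $A$ to $u$.

In the second case $u>0$, because $\Gamma_v(0)=0$. So $j\notin A\cup T$. Raising a bid that is already at least $u$ does not change the exits at levels up to $u$, so this is a screening. By Lemma A.2, the revenue in the second case is at least
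$$\Lambda(b)=\Lambda(v)+\Gamma_v(u)-\big(\lambda_i(v_i)-\lambda_i(u)\big)>\Lambda(v).$$

The revenue thus strictly exceeds $\Lambda$ whenever $v_j<u_0$. Since $G^k$ is finite, $\Lambda+\zeta\,\mathbb 1[v_j<u_0]$ is a certificate for some $0<\zeta\le\mu_j(u_0)$. Its value is at least $\Lambda[q]$ and its weight is $R-\zeta$, a contradiction. ∎

### B.2 PROOF OF THEOREM 3.2

Take $\Lambda$ from Theorem 3.1 and put $\beta=2/m$. Let $A=\{i:\lambda_i(1)>\beta\}$. Lay the increments $\mu_i(u)$ with $i\notin A$ end to end, in increasing order of $u$. From the start, cut off $s$ consecutive pieces of length $\beta$, leaving less than $\beta$. Then $|A|+s\le\|\Lambda\|/\beta\le m$.

Let $u_t$ be the lowest level in piece $t$. Everything before this piece has level at most $u_t$, so
$$\sum_{i\notin A}\lambda_i(u_t)\ge(t-1)\beta. \tag{5}$$
Let $w_{ti}$ be the fraction of piece $t$ that belongs to bidder $i$. The rows of $w$ sum to 1 and its columns sum to at most 1. By integrality of the bipartite matching polytope, there are distinct bidders $i_1,\dots,i_s\notin A$ with
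$$\beta\sum_tq_{i_t}(u_t)\ge\beta\sum_{t,i}w_{ti}\,q_i(u_t)\ge\sum_{i\notin A}\sum_u\mu_i(u)q_i(u)-\beta. \tag{6}$$

Make $A$ active. For the largest $t$ with $v_{i_t}\ge u_t$, put $i_t$ on standby and set all proxies outside $A$ to $u_t$. If there is no such $t$, set them to 0. This screening involves only $S=A\cup\{i_1,\dots,i_s\}$. By Lemma A.2 and (5), its revenue is at least
$$\lambda_0+\sum_{i\in A}\lambda_i(v_i)+\beta\sum_t\mathbb 1[v_{i_t}\ge u_t]-\beta .$$
By (6), the expectation of this is at least $\Lambda[q]-2\beta$ under every coupling. ∎

## C LOWER BOUNDS FOR BOUNDED DISTRIBUTIONS

*Proof of Theorem 3.4.* **Without Privacy.** Bidder 1 has value 1 with probability $3/4$ and value $1/2$ otherwise. Each bidder $j\ge2$ has value 1 with probability $\pi_j\le3/4$ and value 0 otherwise. Let $\bar\pi=\max_j\pi_j$.

Offering price 1 to bidder 1 guarantees $3/4$. Offering price 1 to her strongest rival, and then price $1/2$ to her, guarantees $\frac34+\frac12(\bar\pi-\frac12)$.

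For any auction, put $t=x_1(\frac12,0,\dots,0)$. Its revenue is at most $t/2$ at this profile and at most $1-t/2$ at $(1,0,\dots,0)$. The coupling in which the events $\{v_i=1\}$ are nested gives
$$\mathrm{Rob}(x,\mathbf D)\le\bar\pi+(\tfrac34-\bar\pi)(1-\tfrac t2)+\tfrac t8=\tfrac34+\tfrac t2(\bar\pi-\tfrac12).$$

Let $\Delta=5\alpha$. Under the null hypothesis, all $\pi_j$ equal $\frac12-\Delta$. Under the alternative, one uniformly random $\pi_j$ equals $\frac12+\Delta$ instead. Loss at most $\alpha$ forces $t\le2/5$ under the null and $t\ge3/5$ under the alternative. The two laws of the samples therefore have total variation distance at least $1/2$, and hence $\chi^2$-divergence at least 1.

Under the null, the $k-1$ likelihood ratios are independent with mean 1. The divergence is the variance of their average, which is
$$\frac{(1+\chi)^n-1}{k-1},\qquad\text{where }\chi=\frac{4\Delta^2}{1/4-\Delta^2}\le22\Delta^2 .$$
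Thus $n\ge\ln k/(550\alpha^2)$.

**With Privacy.** Let $m=\lfloor1/(32\alpha)\rfloor\ge12$. For $s\in\{0,1\}^m$, put $y_0=0$ and $y_t=(t-s_t/2)/m$. Bidder $t\le m$ draws a uniform index in $[m]$. Her value is $0$, $y_t$ or $t/m$ according as the index is below, equal to or above $t$. All other bidders have value 0.

Offer price $y_t$ to each bidder $t$ and sell at the highest accepted price. The revenue is at least $\sum_t(y_t-y_{t-1})\mathbb 1[v_t\ge y_t]$, so $\mathrm{OPT}\ge\frac1m\sum_ty_t$.

For any auction, let
$$z_t=x_t\big(\tfrac1m,\dots,\tfrac{t-1}m,\tfrac{t-1/2}m,0,\dots,0\big).$$
Couple the bidders through a common index. At index $t$, the revenue is at most $y_t-|z_t-s_t|/(2m)$. If $s_t=1$, this quantity bounds the welfare. If $s_t=0$, the welfare is at most $y_t$ and bidder $t$ keeps utility at least $z_t/(2m)$. Loss at most $\alpha$ therefore forces $\|z-s\|_1\le2m^2\alpha\le m/16$.

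By the Gilbert–Varshamov bound, there are at least $e^{m/8}$ vectors $s$ at pairwise distance at least $m/4$. Their sets of successful outputs are disjoint.

Generate the samples of all these instances from the same independent indices. Bidder $t$'s samples then differ between instances in at most $\mathrm{Bin}(n,1/m)$ positions. By Chebyshev's inequality and a union bound, all these counts are at most $N=n/m+2\sqrt n$ with probability $3/4$.

By group privacy, on one fixed instance each success set has probability at least $e^{-\epsilon N}/2$. Hence $\epsilon N\ge m/8-\ln2\ge m/16$. Since $\epsilon\le1$, this gives $n=\Omega(m^2/\epsilon)$. ∎

## D MORE DETAILS FOR UNBOUNDED DISTRIBUTIONS

### D.1 STRONGLY REGULAR MARGINALS

**Lemma D.1** (Truncation). *Suppose the marginals have finite means, and let $\bar v$ have tail $\bar q$. For $h>0$,*
$$\mathrm{OPT}(\mathbf D)\le\mathrm{OPT}(\mathbf D\wedge h)+\mathbb E\big[\bar v\,\mathbb 1[\bar v>h]\big].$$

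*Proof.* First suppose the marginals lie on a grid containing $h$. Let $\Lambda$ be optimal, and note that $\Lambda(u\mathbf 1)\le u$ for all $u$. If $\Lambda(h\mathbf 1)<0$, then
$$\Lambda[q]\le\mathbb E\,\Lambda(\bar v\mathbf 1)\le\mathbb E\big[\bar v\,\mathbb 1[\bar v>h]\big].$$
Otherwise, truncation lowers the value of $\Lambda$ by
$$\sum_i\sum_{u>h}\mu_i(u)q_i(u)\le\mathbb E\big[(\Lambda(\bar v\mathbf 1)-\Lambda(h\mathbf 1))\,\mathbb 1[\bar v>h]\big]\le\mathbb E\big[\bar v\,\mathbb 1[\bar v>h]\big].$$

In general, every coupling of $\mathbf D\wedge H$ is the truncation of a coupling of $\mathbf D$. Also $r_x(v)\le r_x(v\wedge H\mathbf 1)+\sum_iv_i\mathbb 1[v_i>H]$. So truncating at $H$ and rounding down to multiples of $h/N$ lowers $\mathrm{OPT}$ by an amount that vanishes as $H,N\to\infty$. These operations do not increase the right side of the lemma. ∎

*Proof of Theorem 4.1.* The score in Step 1 has sensitivity $1/n$, so privacy follows by composition.

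Call $a$ *good* if $\bar q(a)\le1/2$ and $\bar q(a/2)\ge1/4$. For a good $a$, one posted price gives $\mathrm{OPT}\ge a/8$.

Fix a bidder with $q(a)>0$ and let $M=q/f$. Strong regularity gives $M(u)\le M(v)+(1-\eta)(u-v)$ for $u\ge v$. The integral of $1/M$ over her support up to $a$ is $-\ln q(a)\ge\ln2$, so $M(v)\le2a$ for some $v\le a$. For $u\ge a$ in her support, therefore,
$$M(u)\le2a+(1-\eta)u\le\frac{4a+u}{1+\eta}.$$
Integrating $1/M$ from $a$ to $u$ yields $\bar q(u)\le(5a/u)^{1+\eta}$ for all $u\ge a$. Hence
$$\mathbb E\big[\bar v\,\mathbb 1[\bar v>h]\big]\le\frac{10a}\eta\Big(\frac{5a}h\Big)^\eta=\frac{\alpha a}{16}.$$
Step 3 loses another $\alpha a/16$ by Theorem 3.3. Reusing the samples is harmless, because the DKW event covers all levels at once and $a/h$ does not depend on the data. By Lemma D.1, the total loss is at most $\alpha a/8\le\alpha\,\mathrm{OPT}$.

It remains to show that Step 1 finds a good $a$. Any $j$ whose score under the true tails is at least $-1/8$ gives one. Some $j^*$ has true score at least 0, since $\bar q$ falls from 1 to 0. The comonotone coupling gives $\mathrm{OPT}\le\mathbb E\bar v$, so
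$$2^{j^*}/8\le\mathrm{OPT}\le10\cdot2^{j^*}/\eta .$$
By DKW and Lemma 2.4(b), $O(\log(k/\delta)+\epsilon^{-1}\log((2+|j^*|)/\delta))$ samples suffice for Step 1. ∎

### D.2 REGULAR MARGINALS

*Proof of Theorem 4.2.* Let $\Pr[\xi\ge u]=1/u$ for $u\ge1$. The law of $\xi\wedge H$ is regular, since its revenue at sale probability $q$ is $\min\{Hq,1\}$. Put
$$g=\lceil17/c\rceil,\qquad L_j=g^j\lceil\log_4(4nk)\rceil,\qquad H_j=4^{L_j}.$$
We show that $L_g>k$, which proves the theorem.

Suppose instead that $L_g\le k$. For $j\in[g]$ and a set $S$ of $L_j$ bidders, instance $(j,S)$ gives the bidders in $S$ the law of $\xi\wedge H_j$ and the others the law of $\xi\wedge H_0$.

**The optimum.** Offer the prices $4,4^2,\dots,4^{L_j}$ to the bidders in $S$, one each, and sell at the highest accepted price. This collects at least $3/4$ of the sum of the accepted prices, so $\mathrm{OPT}\ge3L_j/4$.

**A fixed auction.** Let $w$ have the law of $\xi$ given $\xi\le2$. For an auction $x$ and a uniform $t\in[0,1]$, let
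$$\tau_i=\inf\{z:\mathbb E_w\,x_i(z,w\mathbf 1)\ge t\}.$$
This random threshold does not depend on the instance. By (1), a bidder with value $v_i$ who faces rivals at a common random value $w$ pays at most $\mathbb E[\tau_i\mathbb 1[\tau_i\le v_i]]$ on average.

To build a coupling for $(j,S)$, start with all values equal to truncations of one $\xi$, and make two changes.

- On $\{\xi>H_{j-1}\}$, give the bidders in $S$ fresh copies of $w$.
- Choose disjoint events $E_i\subset\{\xi\le2\}$ for $i\in S$, each of probability $1/H_{j-1}$, on which $\xi$ has the law of $w$. This is possible since $H_{j-1}\ge4k$. On $E_i$, give bidder $i$ a fresh draw of $\xi\wedge H_j$ conditioned on $\xi>H_{j-1}$.

Together these changes preserve every marginal. The payment of bidder $i$ on $E_i$ contributes at most $\mathbb E\,\phi_j(\tau_i)$, where
$$\phi_j(z)=\min\{1,z/H_{j-1}\}\,\mathbb 1[z\le H_j].$$
All other payments contribute at most $\mathbb E[\xi\wedge H_{j-1}]=1+\ln H_{j-1}\le3L_j/g$. Therefore
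$$\frac{\mathrm{Rob}(x,\mathbf D)}{\mathrm{OPT}(\mathbf D)}\le\frac43\Big(\frac3g+\frac1{|S|}\sum_{i\in S}\mathbb E\,\phi_j(\tau_i)\Big).$$
Since $H_j\ge4H_{j-1}$, we have $\sum_j\phi_j(z)\le3$ for every $z$. For uniformly random $j$ and $S$, the average ratio is thus at most $8/g<c/2$.

**The learner.** Run the learner on independent samples of $\xi$. With probability at least $3/4$ they all lie below $H_0$, and then they coincide with the samples of every instance. For each instance, the output therefore achieves ratio $c$ with probability at least $1/2$. Its expected average ratio is at least $c/2$, a contradiction. ∎

## E MORE DETAILS FOR MATROID ENVIRONMENTS

**Lemma E.1** (Light Certificate, Matroids). *Let $J\ge1$ be an integer and $\theta=2^{-J}$. For every certificate $\Lambda$ on a grid in $[0,1]$, there is a certificate $\Lambda'\ge\Lambda-10(J+1)\theta d$ with $\|\Lambda'\|\le d/\theta$.*

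*Proof.* Assume $6(J+1)\theta\le1$, since otherwise $\Lambda'=0$ works. Write
$$\Lambda(v)=\Lambda(\mathbf 1)-\sum_is_i(v_i),\qquad s_i(u)=\lambda_i(1)-\lambda_i(u),$$
and note that $\Lambda(\mathbf 1)\le d$.

We may assume $s_i\le1$. Indeed, make the bidders with $s_i(v_i)\le1$ active and give the others proxy 1. Lemma A.2 then shows that replacing each $s_i$ by $s_i\wedge1$ yields a certificate.

**Step 1: Choosing the weight to keep.** Start from $a=0\in P$. Go through the positive levels $u\in G$ in decreasing order. At each level, increase each $a_i$ in turn as far as possible, by at most $\theta\mu_i(u)$, subject to $a\in P$.

Call $X$ *tight* if $a(X)=\mathrm{rk}(X)$. Tight sets are closed under union, and their coordinates never increase again. Let $z_i$ be the level during which $i$ first belongs to a tight set, or 0 if she never does. For every real $u>0$, the set $\Phi(u)=\{i:z_i\ge u\}$ is then tight.

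All increments of $i$ above $z_i$ were taken in full, and none below $z_i$ were taken. So
$$s_i(z_i)\le a_i/\theta\le1,\qquad s_i(u)\ge a_i/\theta\quad\text{for }u<z_i .$$
Put $\bar s_i=s_i\wedge(a_i/\theta)$ and $\Lambda^+(v)=\Lambda(\mathbf 1)-\sum_i\bar s_i(v_i)$. This function has weight at most $d/\theta$, and
$$\Lambda(v)\le\Lambda^+(v)\le\Lambda(v\vee z).$$
It suffices to build an auction with revenue at least $\Lambda^+-10(J+1)\theta d$. Revenue is nonnegative, so we need only check profiles with $\sum_i\bar s_i(v_i)\le d$.

The sets $\Phi(u)$ form a chain $\emptyset=\Phi_0\subset\Phi_1\subset\cdots$ ending in $N=\{i:z_i>0\}$. Let $\mathcal M'$ be the direct sum of the minors obtained by restricting to $\Phi_\ell$ and contracting $\Phi_{\ell-1}$. By tightness, $a|_N$ lies in the base polytope of $\mathcal M'$. An independent set $T$ of $\mathcal M'$ is also independent in the original matroid. Its deficit $f(T)=\mathrm{rk}(N)-|T|$ is the sum of its nonnegative deficits in the minors. Consequently
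$$a\big(N\setminus\mathrm{span}_{\mathcal M'}T\big)\ge f(T),\qquad \mathrm{rk}\,\Phi(u)-|T\cap\Phi(u)|\le f(T). \tag{7}$$

**Step 2: Recruiting standby bidders.** Each $i\in N$ independently draws a label $t_i$. It takes each value in $\{0,\dots,J\}$ with probability $3a_i$, and is $\infty$ otherwise. Since $a_i\le\theta$,
$$\Pr[t_i<\infty]\le3(J+1)\theta\le1/2.$$
Let $y_i(t)$ be the least grid point $u\ge z_i$ with $s_i(u)\le2^ta_i$. Since $2^t\le1/\theta$,
$$v_i<y_i(t)\quad\text{implies}\quad\bar s_i(v_i)\ge2^ta_i. \tag{8}$$

A bidder *fails* if $t_i<\infty$ and $v_i<y_i(t_i)$. Scan the other bidders with finite labels, by label and then by index. Add each to $T$ if $T$ stays independent in $\mathcal M'$. Put $b_i=y_i(t_i)$ on $T$ and $b_i=v_i\vee z_i$ elsewhere. A bidder outside $T$ is active if she did not fail and $v_i\ge z_i$. For fixed labels this is a screening. Our auction is the mixture over the labels.

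Let $T_t$ be the set $T$ after label $t$ is processed, and put $f_t=\mathbb Ef(T_t)$, with $f_{-1}=\mathrm{rk}(N)\le d$. We claim that if $v_i\ge y_i(t)$, then
$$\Pr[i\text{ is added with label }t]\ge3a_i\Pr[i\notin\mathrm{span}_{\mathcal M'}T_t].$$
To see this, let $T_t^{-i}$ be the set obtained after resetting $t_i$ to $\infty$. It is independent of $t_i$. If $t_i=t$ and $T_t^{-i}$ does not span $i$, then $i$ is added. If $T_t$ does not span $i$, then $T_t=T_t^{-i}$. The claim follows.

By (8), the bidders with $v_i<y_i(t)$ have total $a$-mass at most $2^{-t}d$. Summing the claim over the remaining bidders and using (7) gives $f_{t-1}-f_t\ge3(f_t-2^{-t}d)$. By induction,
$$f_t\le\tfrac32\,2^{-t}d\qquad(t\ge-1). \tag{9}$$

**Step 3: Bounding the loss.** By Lemma A.2, there are three sources of loss relative to $\Lambda(v\vee z)$.

*Lowered proxies.* A bidder added with label $t$ lowers $\Lambda(b)$ by at most $s_i(y_i(t))\le2^t\theta$. The expected number of such bidders is at most $f_{t-1}$. By (9), the total is at most $3(J+1)\theta d$.

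*Winners who failed.* If $i$ fails, then $b$ equals the profile $b^{-i}$ obtained after resetting $t_i$ to $\infty$. Hence
$$\Pr[i\text{ fails and }i\in W]\le\Pr[t_i<\infty]\,\mathbb E\,x_i(b^{-i})\le\frac{\Pr[t_i<\infty]}{\Pr[t_i=\infty]}\,\mathbb E\,x_i(b).$$
Proxies are at most 1, so these winners cost at most $6(J+1)\theta d$ in total.

*Other inactive winners.* Let $X$ be the rest of $W\setminus A$. Each $i\in X$ lies in $T$ or has $b_i=z_i$. Write $X_{\ge u}$ and $T_{\ge u}$ for the members with proxy at least $u$. For $u>0$,
$$X_{\ge u}\subseteq T_{\ge u}\cup\Phi(u),\qquad T\cap\Phi(u)\subseteq T_{\ge u}.$$
Let $\mathrm{rk}'(Y)=\mathrm{rk}(Y\cup(W\cap A))-|W\cap A|$. Submodularity and (7) give
$$|X_{\ge u}|=\mathrm{rk}'(X_{\ge u})\le\mathrm{rk}'(T_{\ge u})+f(T).$$
Integrate over $u\in(0,1]$. The left side gives $b(X)$, and by the greedy algorithm $\int_0^1\mathrm{rk}'(T_{\ge u})\,du=b(T')$. So $\mathbb E[b(X)-b(T')]\le f_J\le\frac32\theta d$.

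The three losses sum to at most $10(J+1)\theta d$. ∎

*Proof of Theorem 5.1.* Let $0<\gamma\le1$. By Lemmas 2.6 and E.1, lowering all tails by at most $\gamma$ lowers $\mathrm{OPT}$ by at most
$$\omega(\gamma)=d\min_{J\ge1}\big(10(J+1)2^{-J}+2^J\gamma\big)=O\big(d\sqrt{\gamma\log(2/\gamma)}\big).$$

Let $\Lambda$ be optimal for $\mathbf D$ and put $F_i=1-q_i$. The marginals with tails $1\wedge(q_i+\gamma)$ on the grid have optimum at most $\mathrm{OPT}(\mathbf D)+\omega(\gamma)$. Evaluating $\Lambda$ on them gives
$$\sum_{i,u}\mu_i(u)\min\{\gamma,F_i(u)\}\le\omega(\gamma). \tag{10}$$

Let $\mathbf D''$ have tails $q''=1\wedge(q'+2\sigma^2)$ on the grid. By hypothesis,
$$q-q''\le\big(2\sigma\sqrt F-\sigma^2\big)^+\le4\sigma\sum_{0\le j\le\log_2(4/\sigma)}2^j\min\{4^{-j},F\}.$$
For the second inequality, the middle term vanishes unless $F>\sigma^2/4$. In that case the single term with $4^{-j}\le F<4^{1-j}$ suffices.

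Multiplying by $\mu_i(u)$, summing, and applying (10),
$$\mathrm{OPT}(\mathbf D)-\mathrm{OPT}(\mathbf D'')\le\Lambda[q]-\Lambda[q'']\le4\sigma\sum_{0\le j\le\log_2(4/\sigma)}2^j\omega(4^{-j})=O\big(d\sigma\log^{3/2}(1/\sigma)\big).$$
Finally, $\mathrm{OPT}(\mathbf D'')-\mathrm{OPT}(\mathbf D')\le\omega(2\sigma^2)$, which is within the same bound. ∎
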